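# Lower Bounds for Constrained 1-Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained 1-spectral clustering (COSC), due to Rangapuram and Hein, minimizes a tight relaxation of the normalized cut under must-link and cannot-link constraints. It never worsens a partition that satisfies the constraints. We show that little more can be guaranteed, even when the constraints are correct and random. From a consistent start, COSC sees the cannot-link constraints only through their degree sequence, on every graph. From a balanced unconstrained optimum that is uncorrelated with the ground truth, no increasing schedule of penalties moves it far once there are many more constraints than vertices. The same holds for far fewer constraints than vertices under a spectral condition. On an explicit family of graphs with $n$ vertices, the loose spectral relaxation finds the exact constrained optimum from polylogarithmically many cannot-link constraints, whereas both variants of COSC need $\Omega(n)$ of them to beat random guessing.

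## 1 Introduction

A data set can often be split in several sensible ways, and the similarity graph does not say which one is wanted. Must-link (ML) and cannot-link (CL) constraints [21] are meant to settle this choice. Few of them should suffice. If the data form $K$ well separated groups of equal size, then $O(K\log K)$ random constraints determine how the groups combine into two classes, whatever the number $n$ of points.

Spectral methods add the constraints to an eigenvalue problem, for instance as linear equations [8, 22]. Spectral relaxations can be far from the cut problem [9], which motivated tight relaxations based on total variation [10, 11, 18]. Rangapuram and Hein [15] obtained a tight relaxation of the constrained problem by charging a penalty $\gamma$ for each violated constraint. They describe two ways of running their algorithm, COSC. One starts from a partition satisfying all constraints, such as a two-colouring of the constraint graph, and uses a large $\gamma$. By their Theorem 3.1, the result satisfies the constraints and is no worse than the start. The other, which they recommend in practice, starts from the unconstrained solution and raises $\gamma$ until the constraints hold. Later extensions [3, 13] have descent guarantees of the same kind.

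Several negative results are related. Minimizing a general difference of submodular functions is hard and has bad local minima in the worst case [7, 12]. Cucuringu et al. [6] report failures of a fast variant of COSC in experiments. Too few labels can leave the global minimizer of a graph energy unaffected apart from spikes [4], whereas in our setting the global minimizer is correct. The effect of percolation of random constraints on the optimal partition was studied by statistical mechanics in [19]. We know of no earlier lower bound on the number of constraints that COSC needs.

We prove such bounds for both variants.

First, from a consistent start COSC depends on the CL constraints only through the number incident to each vertex. With random starts and at most $(1-\tau)n/2$ random CL constraints, its output is therefore almost uncorrelated with a random ground truth, on every graph (Theorem 3.1).

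Second, raising $\gamma$ leaves the partition close to the unconstrained optimum, if that optimum is nearly balanced and nearly uncorrelated with the ground truth (Theorem 4.2). For $m\gg n$ constraints this holds on every graph, and the constraints are then never satisfied. For $m\ll n$ it holds on regular graphs under a spectral condition.

Third, we give a counterpart to the examples of [9] in which the loose relaxation wins (Theorem 5.1). It is exactly optimal with $O(\log^2 n\log\log n)$ constraints, while both variants of COSC need $\Omega(n)$. On the same graphs, continuous descent from a random consistent start can lose a factor $\Omega(n^2/\log^4 n)$ in *every* relaxation that is tight by thresholding. The trivial upper bound is $n^2/4$.

The second result concerns unit vertex weights, which covers the normalized cut on regular graphs, and it leaves the range $m=\Theta(n)$ open. It treats ML constraints by the penalty. They can also be merged beforehand [15, Section 2.2], and we prove nothing against merging. All our bounds hold when there are only CL constraints, so that nothing can be merged.

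**Notation.** Let $G$ be a connected graph on $V$, $n=|V|$, with symmetric edge weights $w_{ik}\ge0$, $w_{ii}=0$, and vertex weights $b_i>0$. It is $d$-regular if $\sum_k w_{ik}=d$ for all $i$. For a vector $z$ write $z(C)=\sum_{i\in C}z_i$, and let $\mathrm{gvol}(C)=b(C)$. We identify a partition $(C,\overline C)$ with $C$ and put
$$
\mathrm{cut}(C)=\sum_{i\in C,\,k\notin C}w_{ik},\qquad \mathrm{bal}(C)=\frac{\mathrm{gvol}(C)\,\mathrm{gvol}(\overline C)}{\mathrm{gvol}(V)},\qquad \mathrm{NCut}(C)=\frac{\mathrm{cut}(C)}{\mathrm{bal}(C)} .
$$
Numerators and denominators are half of those in [15]. Let $x_C=2\cdot\mathbf 1_C-\mathbf 1$. The *level sets* of a non-constant vector $f$ are the sets $\{f>t\}$ with $\min f\le t<\max f$.

## 2 The Constrained Problem and the COSC Algorithm

A constraint is a triple $(p_j,q_j,\sigma_j)$, $j=1,\dots,m$, with $\sigma_j=1$ for ML and $\sigma_j=-1$ for CL. Repetitions are counted with multiplicity. Let $\mathrm{viol}_j(C)$ be $1$ if $\sigma_jx_C(p_j)x_C(q_j)=-1$ and $0$ otherwise, and let $\mathrm{viol}=\sum_j\mathrm{viol}_j$. A partition is *consistent* if $\mathrm{viol}(C)=0$. Put
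$$
\hat R_\gamma(C)=\mathrm{cut}(C)+\gamma\,\mathrm{viol}(C),\qquad \hat F_\gamma(C)=\hat R_\gamma(C)/\mathrm{bal}(C).
$$
The relaxation of [15] is $F_\gamma=(R_1-\gamma R_2)/S$, where $\bar f=\langle b,f\rangle/\mathrm{gvol}(V)$ and
$$
\begin{aligned}
R_1(f)&=\sum_{i<k}w_{ik}|f_i-f_k|+\gamma\sum_{j\in\mathrm{ML}}|f_{p_j}-f_{q_j}|+\gamma\sum_{j\in\mathrm{CL}}(\max f-\min f),\\
R_2(f)&=\sum_{j\in\mathrm{CL}}|f_{p_j}-f_{q_j}|,\qquad S(f)=\frac12\sum_ib_i|f_i-\bar f| .
\end{aligned}
$$
It satisfies $F_\gamma(\mathbf 1_C)=\hat F_\gamma(C)$. By the proof of [15, Theorem 2.2],
$$
F_\gamma(f)\ \ge\ \min\{\hat F_\gamma(D): D\text{ a level set of }f\}.\tag{1}
$$

COSC minimizes $F_\gamma$ by the method of [11]. At the current vector $f$, let $\lambda=F_\gamma(f)$ and $C=\{f>\bar f\}$, and take the subgradients
$$
r=\sum_{j\in \mathrm{CL}}\alpha_j(\mathbf 1_{p_j}-\mathbf 1_{q_j})\in\partial R_2(f),\qquad s_i=b_i\Big(\mathbf 1_C(i)-\frac{\mathrm{gvol}(C)}{\mathrm{gvol}(V)}\Big),\quad s\in\partial S(f).
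$$
Here $\alpha_j$ is the sign of $f_{p_j}-f_{q_j}$, and is arbitrary in $[-1,1]$ in case of a tie. In $s$ we have assigned ties with the mean to $\overline C$, a choice that [15] leaves open. With $z=\gamma r+\lambda s$, the next iterate is
$$
f^+=\mathop{\rm arg\,min}_{\|h\|_2\le1}\ R_1(h)-\langle z,h\rangle ,
$$
except that $f^+=f$ if the minimum is zero. We assume this problem is solved exactly. One has $\lambda^+=F_\gamma(f^+)\le\lambda$. The run stops when $\lambda-\lambda^+<\mathrm{tol}\cdot\lambda$, and returns the level set of $f^+$ with the smallest $\hat F_\gamma$.

### 2.1 The level sets of the inner problem

The set function $\hat\Phi(D)=R_1(\mathbf 1_D)-z(D)$ is submodular. For $D\ne\emptyset,V$ it equals
$$
\hat\Phi(D)=\mathrm{cut}(D)+\gamma\sum_jv_j(D)-\lambda\,s(D),\tag{2}
$$
where $v_j=\mathrm{viol}_j$ for ML and $v_j(D)=1-\alpha_j(\mathbf 1_D(p_j)-\mathbf 1_D(q_j))$ for CL. For $D=\emptyset,V$, (2) holds with "$\le$". We have $v_j\ge\mathrm{viol}_j$, with equality on the level sets of $f$, and $s(D)\le S(\mathbf 1_D)=\mathrm{bal}(D)$.

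The next lemma adapts the known relation between proximal problems and parametric minimum cuts [1, 5].

**Lemma 2.1.** *Every level set $D$ of $f^+$ satisfies $\hat\Phi(D)\le0$ and minimizes $\hat\Phi(X)+t|X|$ over all $X\subset V$ for some $t$. If $b\equiv1$, one can take $t=0$ for the level set at the mean of $f^+$, and $|t|\le \mathrm{tol}\cdot\lambda\sqrt n/2$ for every level set in the last step of a run.*

*Proof.* Let $u$ minimize $R_1(u)-\langle z,u\rangle+\frac12\|u\|_2^2$. Then $z-u\in\partial R_1(u)$. By homogeneity,
$$
R_1(h)-\langle z,h\rangle\ge-\langle u,h\rangle\quad\text{for all }h,
$$
with equality at $h=u$. Taking $h=\pm\mathbf 1$ gives $u(V)=0$. If $u\neq0$, then $f^+=u/\|u\|_2$. If $u=0$, then $f^+=f$, and both sides vanish at $f$. So equality holds at $h=f^+$ in both cases.

Both sides are integrals of their values over the level sets of $h$. Hence $\hat\Phi(D)=-u(D)$ for each level set $D$ of $f^+$, while $\hat\Phi(X)\ge-u(X)$ for all $X$. If $u=0$, take $t=0$. Otherwise $D=\{u>t\}$ with $|t|\le\|u\|_2$, so $u(D)\ge0$ and $D$ minimizes $\sum_{i\in X}(t-u_i)$.

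For $b\equiv1$ and $u\neq0$, the mean of $f^+$ is zero, and
$$
\|u\|_2=\langle z,f^+\rangle-R_1(f^+)\le(\lambda-\lambda^+)S(f^+)\le(\lambda-\lambda^+)\sqrt n/2 .\qquad\square
$$

### 2.2 Random constraints

The ground truth is a set $T$ with $|T|=n/2$, and $y=x_T$. Define
$$
\mu(C)=\tfrac1n\langle x_C,\mathbf 1\rangle,\qquad\rho(C)=\tfrac1n\langle x_C,y\rangle .
$$
The clustering error used in [15] is then $(1-|\rho(C)|)/2$.

Fix $\beta\in[\frac12,1]$. The constraints are drawn independently. Each is CL with probability $\beta$, the vertex $p_j$ is uniform in $V$, and $q_j$ is uniform among the vertices with $y_{q_j}=\sigma_jy_{p_j}$. Thus $T$ is always consistent. The case $\beta=\frac12$ is the sampling of random pairs in the experiments of [15], and $\beta=1$ gives only CL constraints.

The means of $x_C$ on the two classes are $\mu(C)\pm\rho(C)$. So $C$ violates a random constraint with probability
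$$
\nu(C)=\tfrac12\big(1-\rho(C)^2+(2\beta-1)\mu(C)^2\big).\tag{3}
$$

Let $Z$ be the set of endpoints of constraints. The *constraint graph* has vertex set $Z$ and the constraints as edges. Let $m_j$ be the number of constraints in the component containing constraint $j$.

**Lemma 2.2.** *If $2m<n$, then $\mathbb E(m_j-1)\le4m/(n-2m)$.*

*Proof.* Every other constraint in the component ends a trail of $k\ge1$ distinct constraints, different from $j$, that starts at $p_j$ or $q_j$. A constraint contains a given vertex with probability at most $2/n$. The expected number of such trails is thus at most $2(2m/n)^k$. Sum over $k$. $\square$

## 3 Descent from a Consistent Partition

The *orientation* of a consistent partition $C$ records which endpoint of each CL constraint lies in $C$. We call this endpoint $p_j^+$ and the other one $p_j^-$. A two-colouring chooses the orientation separately in each component of the constraint graph. We show that descent never revises these choices.

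### 3.1 The orientation is frozen

The obstruction comes from tightness itself.

**Definition 3.1.** Let $F$ be continuous on the non-constant vectors and invariant under shifts and positive scaling. It is **tight by thresholding** up to level $\bar\lambda$ if $F(\mathbf 1_C)=\mathrm{NCut}(C)$ for all consistent $C$, and every $f$ with $F(f)\le\bar\lambda$ has a consistent level set $D$ with $\mathrm{NCut}(D)\le F(f)$.

By (1), $F_\gamma$ has this property when $\gamma>\mathrm{gvol}(V)\bar\lambda/4$.

**Lemma 3.1.** *Let $F$ be tight by thresholding up to level $\bar\lambda$, and let $C$ be consistent with $\mathrm{NCut}(C)\le\bar\lambda$. Along any continuous path in $\{F\le\bar\lambda\}$ starting at $\mathbf 1_C$, all consistent level sets have the orientation of $C$. Moreover, $F$ has a local minimizer in $\{F\le\bar\lambda\}$ whose consistent level sets have this orientation.*

*Proof.* If $F(f)\le\bar\lambda$, some level set of $f$ separates every CL pair. So the differences $f_{p_j}-f_{q_j}$ are non-zero, and their signs give the orientation of every consistent level set. These signs are locally constant, which proves the first claim.

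The unit vectors $f\perp\mathbf 1$ with $F(f)\le\bar\lambda$ and with the signs of $\mathbf 1_C$ therefore form a non-empty compact set. A minimizer of $F$ on this set is a local minimizer, since all nearby vectors have the same signs. $\square$

The steps of COSC are not continuous, but they satisfy a stronger statement.

**Lemma 3.2.** *Start COSC at $\mathbf 1_{C^0}$, where $C^0$ is consistent and $\gamma>\mathrm{gvol}(V)\,\mathrm{NCut}(C^0)/4$. Then the iterates and the output depend on the CL constraints only through*
$$
r^0=\sum_{j\in\mathrm{CL}}\big(\mathbf 1_{p_j^+}-\mathbf 1_{p_j^-}\big),
$$
*where the orientation is that of $C^0$. Given $C^0$, this vector is determined by the degree sequence of the CL constraints.*

*Proof.* We show by induction that every iterate attains its maximum at all $p_j^+$ and its minimum at all $p_j^-$. This holds for $\mathbf 1_{C^0}$. If it holds for $f$, then $r=r^0$ and all $v_j(D)$ are non-negative integers. For a level set $D$ of $f^+$, Lemma 2.1 and (2) give
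$$
\gamma\sum_jv_j(D)\le\lambda\,\mathrm{bal}(D)\le \mathrm{NCut}(C^0)\,\mathrm{gvol}(V)/4<\gamma .
$$
So every level set of $f^+$ is consistent, contains all $p_j^+$ and contains no $p_j^-$. This completes the induction.

Thus $r=r^0$ and $R_2(f)=\langle r^0,f\rangle$ at every iterate. The function $R_1$ involves the CL constraints only through their number $\|r^0\|_1/2$. In the final thresholding, $\hat F_\gamma=\mathrm{NCut}$ on all candidates. $\square$

### 3.2 The information left in the degree sequence

The vector $r^0$ no longer says which endpoints were paired. Below the percolation threshold, this loses almost all information about $T$. We turn the loss into a bound on the correlation by a change of measure, in the spirit of [17].

**Theorem 3.1.** *Let $G$ be any graph with any vertex weights, and fix a division of $V$ into an even number $K$ of cells of equal size. Let $T$ be a uniformly random union of $K/2$ cells. Draw $m$ CL constraints, where $1\le m\le(1-\tau)n/2$ and $\tau>0$. Run COSC $J$ times from independent, uniformly random consistent partitions $C^0$, each time with some $\gamma>\mathrm{gvol}(V)\,\mathrm{NCut}(C^0)/4$ determined by $G$ and $C^0$. Then the outputs $C_1,\dots,C_J$ satisfy*
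$$
\mathbb E\max_{i\le J}\rho(C_i)^2\ \le\ \frac8K\Big(\ln(m+1)+\frac9\tau\ln(2J)\Big).
$$

*Proof.* Consider one run. The start is determined by $r^0$ on $Z$ and by fair coins elsewhere. By Lemma 3.2, the output is a function of $r^0$ and of coins independent of $(T,r^0)$.

Let $\pi=((p_j^+,p_j^-))_{j\le m}$ be the list of oriented pairs. Call a list admissible if no vertex occurs both as a first and as a second entry. For an admissible list with $n(\pi)$ distinct vertices put
$$
Q(\pi)=(4/n^2)^m\,2^{-n(\pi)} .
$$
For a uniformly random $C\subset V$ we have $\sum_\pi2^{-n(\pi)}=\mathbb E(|C||\overline C|)^m\le(n^2/4)^m$. So $Q$ has total mass at most one.

The constraint graph of $\pi$ has at least $n(\pi)-m$ components, and each is oriented by a fair coin. Hence
$$
\mathbb P(\pi\mid T)\le2^m\,Q(\pi)\cdot\mathbf 1[\text{$T$ separates every pair of $\pi$}].
$$
Permuting the second entries of $\pi$ changes neither $Q(\pi)$ nor $r^0$. Let $k$ be the number of first entries in $T$, which is a function of $(r^0,T)$. At most $k!\,(m-k)!$ of the $m!$ permutations give a list all of whose pairs are separated by $T$. Averaging over the permutations yields
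$$
\mathbb P(r^0\mid T)\le\frac{2^m}{\binom mk}Q(r^0)\le(m+1)\,e^{Y}Q(r^0),\qquad Y=\frac{(2k-m)^2}m,\tag{4}
$$
where $Q(r^0)$ is the mass of the lists producing $r^0$. The last step uses $\binom mk\ge e^{mH(k/m)}/(m+1)$ and $\ln2-H(a)\le(2a-1)^2$ for the binary entropy $H$.

If $X=\sum_ia_i\xi_i$ with independent fair signs $\xi_i$ and $\sum_ia_i^2\le v$, then
$$
\mathbb E\,e^{X^2/4v}\le\sqrt2 .\tag{5}
$$
This follows by averaging $\mathbb Ee^{tX}\le e^{t^2v/2}$ over a centred Gaussian $t$ of variance $1/(2v)$.

Generate $T$ by pairing the cells at random and choosing one cell from each pair. Given the pairing, $\rho(D)$ for a fixed set $D$ is such a sum, with $v=2/K$. Together with (4), this gives for each run
$$
\mathbb E\exp\big(K\rho(C_i)^2/8-Y_i\big)\le\sqrt2\,(m+1).
$$
By Jensen's inequality, $\mathbb E\max_i(K\rho(C_i)^2/8-Y_i)\le\ln(\sqrt2J(m+1))$.

Given $T$ and the constraints, $2k-m$ is the sum, with independent signs, of the numbers of constraints in the components. The squares of these numbers add up to $\sum_jm_j$. Lemma 2.2 gives $\mathbb Em_j\le2/\tau$. So (5) and Jensen's inequality yield $\mathbb E\max_iY_i\le\frac8\tau\ln(\sqrt2J)$. Adding the two estimates proves the theorem. $\square$

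For fixed $\tau$ and $K\gg\log n$, even the best of polynomially many runs has error $\frac12-o(1)$. The proof uses only that each output is a function of $r^0$ and independent coins. It therefore also applies to an exact solver for the best partition with the initial orientation. The limit $n/2$ is the point at which the constraint graph acquires a giant component, and on that component every consistent partition is already correct.

## 4 Continuation in the Penalty Parameter

We turn to the second variant. Fix a partition $A$ and values $0<\gamma_0\le\gamma_1\le\cdots$, where the later values may be chosen adaptively. Stage $0$ runs COSC with $\gamma_0$ from $\mathbf 1_A$. Stage $i$ runs it with $\gamma_i$ from the indicator of the previous output. In [15], $A$ is the solution of the unconstrained problem.

From now on $b\equiv1$. On a $d$-regular graph the choice $b\equiv d$ gives the same iterates.

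By (3), moving a fraction $\delta$ of the vertices away from an uncorrelated partition lowers the expected fraction of violations by only $O(\delta^2)$. We will see that COSC makes such a move only if it gains an amount linear in $\delta$. The main difficulty is that sparse constraints can also be satisfied by moving their endpoints alone. For large $\gamma$ this is a large gain, and we must show that it cannot be spent on moving other vertices.

### 4.1 A uniform lower bound on $\hat R_\gamma$

Let $\varphi=\min_C\mathrm{NCut}(C)$ and $\Lambda=\varphi n/4$. Then $\mathrm{cut}(C)\ge\varphi\,\mathrm{bal}(C)=\Lambda(1-\mu(C)^2)$. For $g\ge0$ define
$$
\hat\Psi_g(C)=\Lambda(1-\mu(C)^2)+gm\,\nu(C),\qquad B_g=\Lambda+gm/2 .
$$

**Definition 4.1.** The constraints are **$(\varepsilon,\infty)$-typical** if
$$
\hat R_g(C)\ge\hat\Psi_g(C)-\varepsilon B_g\quad\text{for all }C\subset V\tag{6}
$$
and all $g\ge0$. They are **$(\varepsilon,d)$-typical** if $G$ is $d$-regular, (6) holds for $0\le g\le d$, $2m\le\varepsilon n$, and $\sum_j(m_j-1)\le\varepsilon m$.

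For a $d$-regular graph, let $\theta_1,\dots,\theta_n$ be the eigenvalues of $P=(w_{ik}/d)$, and put
$$
\kappa=\sum_{i=1}^n\frac{\theta_i^2}{m+n(1-\theta_i)}\ \ge\ \frac1m .
$$
This is a regularized form of the spectral error term in the approximation of effective resistances by inverse degrees [20]. If $G$ is unweighted, then $\sum_i\theta_i^2=n/d$. If in addition all but $K$ eigenvalues are at most $1-c$, then $\kappa\le K/m+1/(cd)$. Constants in $O(\cdot)$ are absolute throughout this section.

**Lemma 4.1.** *(a) On every graph, the constraints are $(\varepsilon,\infty)$-typical for a random $\varepsilon$ with $\mathbb E\varepsilon\le2\sqrt{n/m}$.*

*(b) On a $d$-regular graph with $m\le n/4$, they are $(\varepsilon,d)$-typical for a random $\varepsilon$ with $\mathbb E\varepsilon=O(\sqrt\kappa+m/n)$.*

*Proof.* (a) Take $\varepsilon=\frac2m\max_C|\mathrm{viol}(C)-m\nu(C)|$. Each of the $2^n$ deviations is sub-Gaussian with variance factor $m/4$. So the maximum has expectation at most $\sqrt{m(n+1)(\ln2)/2}\le\sqrt{mn}$ [2, Section 2.5].

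(b) Lemma 2.2 controls $\sum_j(m_j-1)$, so it remains to treat (6). This inequality is affine in $g$ and holds at $g=0$. It therefore suffices to take $g=d$. Write $B=B_d$. Since $\hat\Psi_d\le2B$, only the family $\mathcal C=\{C:\mathrm{cut}(C)\le2B\}$ matters. For $C\in\mathcal C$ put $x=x_C$ and $h=Px$. Then
$$
\|x-h\|_1=x^\top(I-P)x=4\,\mathrm{cut}(C)/d\le8B/d.\tag{7}
$$
Let $\ell(a,a')=\frac12(|a|+|a'|-|a+a'|)$. This equals $\min(|a|,|a'|)$ if $aa'<0$, and zero otherwise. Put $\ell_j(C)=\ell(h_{p_j},\sigma_jh_{q_j})\in[0,1]$.

Let $U=\{i\in Z:x_ih_i<0\}$ and $w(Z)=\sum_{i,k\in Z}w_{ik}$. Switching the side of every vertex of $U$ gives
$$
\varphi\,(\mathrm{bal}(C)-2m)\le\mathrm{cut}(C\triangle U)=\mathrm{cut}(C)+\sum_{i\in U,\,k\notin U}w_{ik}x_ix_k\le\mathrm{cut}(C)-d\sum_{i\in U}|h_i|+w(Z).
$$
If $C$ satisfies constraint $j$ and $\ell_j(C)>0$, then one endpoint of $j$ lies in $U$. So $\ell_j(C)\le\mathrm{viol}_j(C)+\sum_{i\in U\cap\{p_j,q_j\}}|h_i|$. Constraints with $m_j=1$ have disjoint endpoints. Summing over them, and using $\ell_j\le1$ for the others, we obtain
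$$
\hat R_d(C)\ge\varphi\,\mathrm{bal}(C)+d\sum_j\ell_j(C)-\Big[2m\varphi+w(Z)+d\sum_j(m_j-1)\Big].\tag{8}
$$
The bracket does not depend on $C$. Any two of the $2m$ endpoints are joined by expected weight at most $2d/n$. By Lemma 2.2, the bracket thus has expectation $O(m/n)B$.

Next, $\ell$ is 1-Lipschitz in each argument, and $p_j$ and $q_j$ are each uniform in $V$. By (7),
$$
dm\,\mathbb E\ell_j(C)\ge dm\,\nu(C)-16(m/n)B.\tag{9}
$$

Finally we bound the fluctuation of $\sum_j\ell_j(C)$. Let $\xi_j$ be independent fair signs. Symmetrization bounds the expected maximal deviation by $2\,\mathbb E\max_{\mathcal C}|\sum_j\xi_j\ell_j(C)|$. The contraction principle states that $\mathbb E\sup_a|\sum_j\xi_j|a_j||\le2\,\mathbb E\sup_a|\sum_j\xi_ja_j|$ for any bounded set of vectors $a$ [14, Lemma 6.3 and Theorem 4.12]. Applied to the three terms of $\ell$, it gives
$$
\mathbb E\max_{\mathcal C}\Big|\sum_j(\ell_j(C)-\mathbb E\ell_j(C))\Big|\le8\,\mathbb E\max_{\mathcal C}|\langle P\chi,x_C\rangle|,\qquad\chi=\sum_j\xi_j\mathbf 1_{p_j}.
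$$
Let $M=mI+n(I-P)$. Since $\mathbb E\chi\chi^\top=\frac mnI$, we have $\mathbb E\,\chi^\top PM^{-1}P\chi=m\kappa/n$. By (7) and $dm\le2B$, we have $x^\top Mx\le10nB/d$. By Cauchy–Schwarz, $d$ times the expected maximal deviation is at most $8\sqrt{10\kappa\,dmB}=O(\sqrt\kappa)B$. Combining this with (8) and (9) proves (b). $\square$

### 4.2 The price of moving a vertex

Let $\Delta=\infty$, or let $\Delta=d$ for a $d$-regular graph. For the current $\gamma$ put
$$
g=\min(\gamma,\Delta),\qquad\omega_j=\min(\gamma,\Delta m_j),\qquad\hat W_\gamma(X)=\mathrm{cut}(X)+\sum_j\omega_j\,\mathrm{viol}_j(X).
$$
Then $\hat W_\gamma\ge\hat R_g$. The potential $\hat W_\gamma$ caps each penalty at an upper bound for the cost of repairing its component directly. Define $\mathrm{dist}_\gamma(X,X')$ as $|X\triangle X'|/n$ if $\gamma\le\Delta$, and as $|(X\triangle X')\setminus Z|/n$ if $\gamma>\Delta$.

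**Lemma 4.2.** *Consider a step from $f$, with $C=\{f>\bar f\}$. Let $D$ and $t$ be as in Lemma 2.1, and assume $c:=1-|\mu(C)|-2|t|/\lambda\ge0$. Then each $X\in\{D,\ D\cap C,\ D\cup C\}$ satisfies*
$$
\hat W_\gamma(X)+c\,\frac{\lambda n}2\,\mathrm{dist}_\gamma(X,C)\le\hat W_\gamma(C).
$$

*Proof.* From $\hat\Phi(D)\le0$ we get $s(D)>0>s(\overline D)$. Hence $D\cap C\neq\emptyset$ and $D\cup C\ne V$, and (2) applies to $X$.

Write $\hat\Phi_t=\hat\Phi+t|\cdot|$. We claim that $\hat\Phi_t(X)\le\hat\Phi_t(X')$ whenever $X'$ agrees at each vertex with $X$ or with $C$. For $X=D$ this is clear. For $X=D\cap C$ we have $X=D\cap X'$, and submodularity gives
$$
\hat\Phi_t(X)\le\hat\Phi_t(X')+\hat\Phi_t(D)-\hat\Phi_t(D\cup X')\le\hat\Phi_t(X').
$$
The case $X=D\cup C$ is symmetric.

Call a component of the constraint graph with $e$ constraints *repaired* if $\gamma>\Delta e$ and $X$ violates fewer of its constraints than $C$ does. Let $X'$ agree with $X$ on the repaired components and with $C$ elsewhere.

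A repaired component has at most $e+1$ vertices. The sets $X$ and $C$ do not differ at all of them, because their violations differ. Changing this component therefore raises the cut by at most $de$, which is the weight $\omega_j$ of each of its constraints. Thus
$$
\mathrm{cut}(X')\le\mathrm{cut}(C)+\sum_{j\text{ in repaired components}}\omega_j\big(\mathrm{viol}_j(C)-\mathrm{viol}_j(X)\big).
$$

Now insert (2) into $\hat\Phi_t(X)\le\hat\Phi_t(X')$. The terms $v_j$ of the repaired components cancel. On any other component, $v_j(X')=\mathrm{viol}_j(C)$ and $v_j(X)\ge\mathrm{viol}_j(X)$. On such a component we may also replace $\gamma$ by $\omega_j$, because either $\omega_j=\gamma$ or $X$ has at least as many violations there as $C$. Altogether,
$$
\hat W_\gamma(X)-\hat W_\gamma(C)\le\lambda\big(s(X)-s(X')\big)-t\big(|X|-|X'|\big).
$$
We have $s_i=(1-\mu(C))/2$ on $C$ and $s_i=-(1+\mu(C))/2$ on $\overline C$. On $X\triangle X'$ the set $X'$ agrees with $C$, so each such vertex contributes at most $-c\lambda/2$ to the right side. There are at least $n\,\mathrm{dist}_\gamma(X,C)$ such vertices. $\square$

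### 4.3 The continuation is trapped

Write $\delta(X)=|X\triangle A|/n$. The following statement is deterministic and holds for all choices of the $\alpha_j$.

**Theorem 4.1.** *There is an absolute constant $\zeta\in(0,\frac1{100}]$ with the following property. Assume $|\mu(A)|,|\rho(A)|\le\zeta$ and $\mathrm{tol}\le\zeta/\sqrt n$. Let the constraints be $(\varepsilon,\Delta)$-typical with $12\varepsilon\le\zeta$, and suppose that*
$$
\hat R_{g_0}(A)\le\hat\Psi_{g_0}(A)+\varepsilon g_0m,\qquad g_0=\min(\gamma_0,\Delta).\tag{10}
$$
*Then the output $C$ of every stage satisfies $\delta(C)\le12\varepsilon$.*

*Proof.* We follow the set $C=\{f>\bar f\}$ through the iterations. In the last step of a stage we pass to the output instead, which is the set $\{f>\bar f\}$ at the start of the next stage. We prove by induction that $\delta(C)\le12\varepsilon$ and
$$
\hat W_\gamma(C)+B_g\,\mathrm{dist}_\gamma(C,A)\le\hat\Psi_g(A)+\varepsilon gm+\sum_j(\omega_j-g).\tag{11}
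$$
At the start this follows from (10). By typicality, the last two terms of (11) are each at most $2\varepsilon B_g$. For every set $X$ we also have
$$
|\mu(X)^2-\mu(A)^2|,\ \ |\rho(X)^2-\rho(A)^2|\ \le\ 4\delta(X)\big(\zeta+\delta(X)\big).\tag{12}
$$

*Raising $\gamma$.* For $\gamma\le\Delta$, (11) says that
$$
\hat R_\gamma(C)+B_\gamma\delta(C)-\hat\Psi_\gamma(A)-\varepsilon\gamma m\le0 .
$$
The left side is affine in $\gamma$. At $\gamma=0$ it is at least $\Lambda(\delta(C)+\mu(A)^2-\mu(C)^2)$, which is non-negative by (12). It is non-positive at the current $\gamma>0$, so it remains non-positive up to $\Delta$. Beyond $\Delta$, the value $g$ is constant, $\mathrm{dist}_\gamma$ does not increase, and $\hat W_\gamma(C)$ grows by no more than $\sum_j\omega_j$ does. So (11) is preserved.

It remains to treat one step, from $C$ to the next set $D$. Write $B=B_g=\Lambda+\Gamma$ with $\Gamma=gm/2$, and let $L=\lambda n/4$. We have $|\mu(C)|,|\rho(C)|\le3\zeta$, and Lemma 2.1 gives $|t|\le\zeta\lambda/2$. So Lemma 4.2 applies with $c\ge1-4\zeta$.

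*A lower bound on $\lambda$.* If $X\subset C$, then
$$
|\rho(X)|\le\tfrac2n\max(|C\cap T|,|C\setminus T|)\le\tfrac12+3\zeta .\tag{13}
$$
Taking complements gives the same bound for $X\supset C$. Every level set $X$ of $f$ is of one of these two kinds, so $2\nu(X)\ge0.7$ by (3). By (6),
$$
\hat R_\gamma(X)-\varphi\,\mathrm{bal}(X)\ge\max(0,\ 0.7\,\Gamma-\varepsilon B).
$$
Since $\mathrm{bal}(X)\le n/4$, (1) yields
$$
L\ge\Lambda+0.7\,\Gamma-\varepsilon B.\tag{14}
$$
In particular $2cL\ge B$. Lemma 4.2 with $X=D$ and the triangle inequality now give (11) for $D$.

*No long jumps.* Suppose that $a=|C\setminus D|/n\ge\frac1{50}$, and let $X=D\cap C$. By (11), $\hat W_\gamma(C)\le(1+O(\zeta))B$. By (6) and (3),
$$
\hat W_\gamma(X)\ge B-\Lambda\mu(X)^2-\Gamma\rho(X)^2-\varepsilon B .
$$
Both $|\mu(X)|$ and $|\rho(X)|$ are at most $2a+3\zeta$. Together with $|\mu(X)|\le1$ and (13), this gives $\mu(X)^2\le2a+O(\zeta)$ and $\rho(X)^2\le a+O(\zeta)$. As $\mathrm{dist}_\gamma(X,C)\ge a-\varepsilon$, Lemma 4.2 yields
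$$
2(1-4\zeta)(a-\varepsilon)L\le2a\Lambda+a\Gamma+O(\zeta)B .
$$
Hence $L\le\Lambda+\Gamma/2+O(\zeta)B$. Comparison with (14) gives $\Gamma=O(\zeta)B$, and therefore $\lambda\le(1+O(\zeta))\varphi$.

On the other hand,
$$
\mathrm{bal}(D)-s(D)=\frac{|\overline D|\,|D\setminus C|+|D|\,|C\setminus D|}n\ge\mathrm{bal}(D)\,\frac{|C\triangle D|}n .
$$
So $\hat\Phi(D)\le0$ implies
$$
\varphi\,\mathrm{bal}(D)\le\mathrm{cut}(D)\le\lambda s(D)\le\tfrac{49}{50}\lambda\,\mathrm{bal}(D).
$$
This is a contradiction once $\zeta$ is small enough. The same argument with $X=D\cup C$ shows $|D\setminus C|/n<\frac1{50}$. Thus $\delta(D)\le\frac2{50}+\zeta\le\frac1{20}$.

*Closing the induction.* Since $\mathrm{dist}_\gamma(D,A)\ge\delta(D)-\varepsilon$, inequalities (6) and (11) for $D$ give
$$
B\,\delta(D)\le\hat\Psi_g(A)-\hat\Psi_g(D)+6\varepsilon B .
$$
By (12), $\hat\Psi_g(A)-\hat\Psi_g(D)\le8\delta(D)(\zeta+\delta(D))B\le\frac12B\,\delta(D)$. Hence $\delta(D)\le12\varepsilon$. $\square$

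We can now state the main result of this section. Let $\delta^*$ be the supremum of $\delta(C)$ over the outputs of all stages, all schedules beginning with $\gamma_0$, and all choices of the $\alpha_j$. Put
$$
\eta=\frac{\mathrm{cut}(A)-\varphi\,\mathrm{bal}(A)}{g_0\,m},
$$
which is zero when $A$ is an unconstrained optimum.

**Theorem 4.2.** *Fix $A$ and $\gamma_0$ before the constraints are drawn. Assume $|\mu(A)|,|\rho(A)|\le\zeta$ and $\mathrm{tol}\le\zeta/\sqrt n$.*

*(a) On every graph, with $g_0=\gamma_0$,*
$$
\mathbb E\delta^*=O\big(\sqrt{n/m}+\eta\big).
$$
*With probability $1-O(\sqrt{n/m}+\eta)$, the output of every stage violates at least $49\%$ of the constraints.*

*(b) On every $d$-regular graph, with $g_0=\min(\gamma_0,d)$,*
$$
\mathbb E\delta^*=O\big(\sqrt\kappa+m/n+\eta\big).
$$

*Proof.* In (b) we may assume $m\le n/4$. Let $\varepsilon$ be the maximum of the variable from Lemma 4.1 and $\eta+|\mathrm{viol}(A)/m-\nu(A)|$. Then (10) holds. The second quantity has expectation at most $\eta+m^{-1/2}$, so $\mathbb E\varepsilon$ has the stated order. By Theorem 4.1 and Markov's inequality,
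$$
\mathbb E\delta^*\le12\,\mathbb E\varepsilon+\mathbb P(12\varepsilon>\zeta)=O(\mathbb E\varepsilon).
$$
In (a), if $12\varepsilon\le\zeta$, then every output $C$ has $|\rho(C)|\le3\zeta$. Hence $\mathrm{viol}(C)/m\ge\nu(C)-\varepsilon/2\ge0.49$. $\square$

By (a), the rule of raising $\gamma$ until all constraints hold need not terminate, although a consistent partition exists. So continuation cannot replace the consistent start in the feasibility guarantee of [15].

In (b), the objective itself does identify the ground truth. Let $C^*$ be an optimal consistent partition. As $T$ is consistent and perfectly balanced, $\mathrm{cut}(C^*)\le\mathrm{cut}(T)$ and $\Lambda\le\mathrm{cut}(T)$. Then (6) with $g=d$ gives
$$
1-\rho(C^*)^2\le\varepsilon+2(1+\varepsilon)\,\frac{\mathrm{cut}(T)}{dm}.
$$
So if $\kappa\to0$ and $\mathrm{cut}(T)/d\ll m\ll n$, the global optimum has vanishing error, while the continuation from the unconstrained optimum $A$ keeps the error of $A$.

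## 5 Tight versus Loose Relaxation

We compare COSC with the spectral relaxation with linear constraints [8, 22], which is the baseline SCLC of [15]. On a regular graph it reads
$$
\min\ \sum_{i<k}w_{ik}(f_i-f_k)^2\quad\text{subject to}\quad\|f\|_2^2=n,\quad f\perp\mathbf 1,\quad f_{p_j}=\sigma_jf_{q_j}\ \text{ for all }j.\tag{15}
$$

Our example is a ring of cliques. Take an even number $K$ of cliques of size $N>8K^3+3$, called cells. Remove one edge $u_ku_k'$ from the $k$-th cell, and add the edges $u_k'u_{k+1}$ cyclically. The resulting unweighted graph has $n=KN$ vertices and is regular of degree $d=N-1$. Let $T$ be a uniformly random union of $K/2$ cells.

**Theorem 5.1.** *Let $n\to\infty$ with $K/\ln n\to\infty$, and draw $m\ge2K\ln K$ CL constraints. Each of the following holds with probability $1-o(1)$.*

*(a) The partition $(T,\overline T)$ is the unique constrained optimum, and every solution of (15) has the sign pattern $y$ or $-y$.*

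*(b) Let $m\le(1-\tau)n/2$ for a fixed $\tau>0$, and take $J=e^{o(K)}$ runs as in Theorem 3.1. All outputs have error $\frac12-o(1)$. Moreover, every consistent partition $C$ with the orientation of one of the starts satisfies*
$$
\mathrm{NCut}(C)\ge\Omega(\tau mn/K^2)\cdot\mathrm{NCut}(T).
$$

*(c) Let $m/n\to0$ or $m/n\to\infty$. Start the continuation at a fixed unconstrained optimum, with $\mathrm{tol}\le\zeta/\sqrt n$. Then for every schedule, the output of every stage has error $\frac12-o(1)$.*

*Proof.* A non-trivial union of cells cuts between $2$ and $K$ edges. A partition that splits off $i$ vertices of a cell, $1\le i\le N/2$, cuts at least
$$
i(N-i)-1\ge i(N/2-1)>K\tag{16}
$$
edges inside that cell. So the unconstrained optima are the unions of $K/2$ consecutive cells.

(a) Consider a set of $i\le K/2$ cells, $a$ of which lie in $T$. A constraint has exactly one endpoint in this set with probability
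$$
\frac{iK/2-2a(i-a)}{(K/2)^2}\ge\frac iK .
$$
So the constraints connect all cells, except with probability at most $\sum_{i\ge1}K^ie^{-mi/K}\le2/K$. In that case $T$ and $\overline T$ are the only consistent unions of cells. By (16), every other consistent partition has a larger cut, and its balance is no larger.

The vector $y$ is feasible in (15), with value at most $4K$. Two vertices $i,k$ of one cell have at least $N-3$ common neighbours. A solution $f$ therefore satisfies $(N-3)(f_i-f_k)^2/2\le4K$, that is, $|f_i-f_k|<1/K$. The numbers $y_if_i$ agree at the two ends of each constraint. As the cells are connected by constraints, any two of these numbers differ by less than $1$. One of them has absolute value at least $1$, so all have the same sign.

(b) The statement on the error follows from Theorem 3.1. Let $c=\sum_j1/m_j$ be the number of components of the constraint graph. By Lemma 2.2 and Jensen's inequality, $\mathbb Ec\ge\tau m/2$. Replacing one constraint changes $c$ by at most $2$, so $\mathrm{Var}(c)\le m$ [2, Corollary 3.2]. Hence $c\ge\tau m/4$ with probability $1-o(1)$.

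Fix the constraints and a union of cells $U$. A random start agrees with $U$ on a whole component with probability at most $\frac12$, independently over the components. By Hoeffding's inequality and a union bound, every start differs from every such $U$ at $c/4$ or more vertices of $Z$, except with probability $J2^Ke^{-c/8}=o(1)$.

A partition $C$ with the orientation of a start agrees with that start on $Z$. Take for $U$ the union of the cells in which $C$ holds the majority. Then (16) gives $\mathrm{cut}(C)\ge\frac c4(N/2-1)$. Since $\mathrm{cut}(T)\le K$ and $\mathrm{bal}(C)\le\mathrm{bal}(T)$, the claim follows.

(c) The adjacency matrix differs from that of $K$ disjoint cliques by a matrix of norm at most $2$. By Weyl's inequality, all but $K$ of its eigenvalues lie in $[-3,1]$. Hence $\kappa\le K/m+18/d^2=o(1)$. The start $A$ has $\mu(A)=0$, $\eta=0$ and $\mathbb E\rho(A)^2\le2/K$. Apply Theorem 4.2 conditionally on $T$. Since $\eta=0$, the variable $\varepsilon$ in its proof does not depend on $\gamma_0$. Every output $C$ then has $|\rho(C)|\le|\rho(A)|+2\delta^*=o(1)$. $\square$

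For $K\approx\ln^2n$, the loose relaxation solves the constrained problem exactly from $O(\log^2n\log\log n)$ constraints. Both variants of COSC do no better than guessing for all larger $m=o(n)$.

For $m=\lfloor n/4\rfloor$, the loss in (b) is $\Omega(n^2/\log^4n)$. With $b\equiv1$, every partition of a connected unweighted graph has $4/n\le\mathrm{NCut}\le n$, so no method loses more than $n^2/4$. Up to logarithms, the descent guarantee of [15] therefore cannot be strengthened to any non-trivial approximation ratio. By Lemma 3.1, the same loss occurs for continuous descent in every relaxation that is tight by thresholding up to the value of the start. If it is tight up to level $n$, it has $2^{\Omega(n)}$ local minimizers with this loss.

The encoding $f_p=-f_q$ in (15) is criticized in [15] because it admits $f_p=f_q=0$, which separates nothing. These are exactly the points through which a continuous path must pass to change an orientation. A relaxation that always yields a consistent level set has to exclude them, and descent in it cannot correct a wrong initial orientation.
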